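# A short proof of the replay learning curves in the Gaussian teacher-student-notebook model

Claude

*Autonomous unpublished manuscript*

## 1 The teacher-student-notebook model

An agent that stores a batch of experiences can keep learning from them by replay. Sun et al. [14] showed, in a linear model with Gaussian inputs, that replay always improves memory of the batch but eventually harms generalization if the experiences are noisy. Their theory of regulated consolidation rests on this result. They do not label it as a theorem, so we collect it in Section 3 from Sections 5.2, 6.1–6.3 and 7.1 of their supplement.

Here we give a short proof under the same modeling assumptions. The original derivation combines a lengthy computation of index moments with learning curves imported from [1, 9], which in turn depend on the Marchenko-Pastur theorem [10]. We replace the moment computation by a symmetry argument, and we assume no result from random matrix theory. Instead, we show that all the learning curves are determined by the student's response to one stored example, and that this response can be computed with a sine identity. The model has three parts, whose random ingredients are all independent.

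**Teacher.** The $P$ inputs $x^\mu$ are the columns of an $N\times P$ matrix $X$ with i.i.d. $\mathcal N(0,1/N)$ entries. The outputs $y^\mu$ form the row vector $Y=\bar wX+\epsilon$. The entries of $\bar w$ and $\epsilon$ are i.i.d. centered Gaussians with variances

$$\sigma_{\bar w}^2=\frac{\mathcal S}{1+\mathcal S},\qquad \sigma_\epsilon^2=\frac1{1+\mathcal S},$$

where $\mathcal S\in[0,\infty]$ is the signal-to-noise ratio.

**Student.** The student is a row vector $w$, initialized with i.i.d. $\mathcal N(0,\sigma_w^2)$ entries. Its memory error and generalization error are

$$\mathcal E_m=\frac1P\|Y-wX\|^2,\qquad \mathcal E_g=\frac1N\|\bar w-w\|^2+\sigma_\epsilon^2 .$$

We write $s^2=\sigma_{\bar w}^2+\sigma_w^2$ for the variance of an entry of $\bar w-w(0)$.

**Notebook.** Each example receives an index $\xi^\mu$, drawn uniformly from the binary vectors of length $M$ with exactly $aM$ ones, where $0<a<1$. Stack $x^\mu$ and $y^\mu$ into a column $z^\mu$. Retrieving $\xi^\mu$ reactivates, through Hebbian weights, the pattern

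$$\tilde z^\mu=\begin{pmatrix}\tilde x^\mu\\ \tilde y^\mu\end{pmatrix}=\sum_{\nu=1}^P\frac{(\xi^\nu-a\mathbf 1)\cdot\xi^\mu}{Ma(1-a)}\,z^\nu . \tag{1}$$

## 2 Learning setting

The analysis in [14] makes two idealizations, and we keep both. The notebook retrieves its indices without error, and the student follows the replay gradient averaged over the random indices:

$$\tau_0\,\dot w=\sum_{\mu=1}^P\big\langle(\tilde y^\mu-w\tilde x^\mu)\,\tilde x^{\mu T}\big\rangle_\xi . \tag{2}$$

The weights are held fixed in this average, and $\tau_0$ absorbs the normalization of the loss. Brackets without a subscript will denote the average over all randomness.

We study the limit $N,P\to\infty$ with $P/N\to\alpha\in(0,\infty)$. To state the answer, put $\lambda_\pm=(1\pm\sqrt\alpha)^2$ and

$$\rho(\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\lambda}\quad\text{for }\lambda_-<\lambda<\lambda_+,\qquad \rho^{\rm MP}=\rho+(1-\alpha)_+\,\delta_0 ,$$

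where $\rho$ vanishes elsewhere and $(x)_+=\max(x,0)$. These formulas are only definitions. We assume nothing about their relation to $X$.

## 3 Replay policies & performance

**Memorization-optimized replay** runs Eq. (2) indefinitely. **Generalization-optimized replay** stops it when the limiting generalization error is smallest. The following statement describes both policies.

**Theorem.** *Consider the model of Sections 1 and 2.*

*(a) For all $N$, $P$ and $M\ge2$, the notebook's mean memory error is*

$$\Big\langle\frac1P\sum_\mu(\tilde y^\mu-y^\mu)^2\Big\rangle=\frac{P-1}{M-1}.$$

*Despite this error, Eq. (2) is exactly batch learning from the true examples, at a rescaled rate:*

$$\tau\dot w=(Y-wX)X^T,\qquad \frac1\tau=\frac1{\tau_0}\Big(1+\frac{P-1}{M-1}\Big). \tag{3}$$

*(b) Measure time in units of $\tau$. For each $t\ge0$, the means of $\mathcal E_m$, $\mathcal E_g$ and $\|w\|^2/N$ converge, respectively, to*

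$$E_m(t)=\frac1\alpha\int\rho(\lambda)\,(\sigma_\epsilon^2+\lambda s^2)\,e^{-2\lambda t}\,d\lambda+\sigma_\epsilon^2\Big(1-\frac1\alpha\Big)_+, \tag{4}$$

$$E_g(t)=\int\rho^{\rm MP}(\lambda)\Big[s^2e^{-2\lambda t}+\frac{\sigma_\epsilon^2}{\lambda}(1-e^{-\lambda t})^2\Big]d\lambda+\sigma_\epsilon^2, \tag{5}$$

$$Q(t)=\int\rho^{\rm MP}(\lambda)\Big[\sigma_w^2e^{-2\lambda t}+\Big(\sigma_{\bar w}^2+\frac{\sigma_\epsilon^2}{\lambda}\Big)(1-e^{-\lambda t})^2\Big]d\lambda, \tag{6}$$

*with the integrands extended continuously to $\lambda=0$. For each $t>0$, the three random quantities also converge in probability to these limits.*

*(c) The memory error $E_m$ is strictly decreasing. If $\mathcal S=\infty$, so is $E_g$. If $\mathcal S<\infty$, then $E_g$ decreases strictly up to a finite time $t^*$ and increases strictly afterwards, toward*

$$E_g(\infty)=\sigma_\epsilon^2+s^2(1-\alpha)_++\sigma_\epsilon^2\,\frac{\min(1,\alpha)}{|1-\alpha|}, \tag{7}$$

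*which is infinite at $\alpha=1$. For fixed $\alpha$, the time $t^*$ is a strictly increasing function of $R=s^2/\sigma_\epsilon^2$, and*

$$\frac{\log(1+\lambda_+R)}{\lambda_+}\le t^*\le\frac{\log(1+\lambda_-R)}{\lambda_-}, \tag{8}$$

*where the upper bound means $R$ when $\alpha=1$.*

Part (a) contains Eqs. (74), (91) and (92) of [14], and Eqs. (4)–(6) are their Eqs. (93), (94) and (96). One correction is needed. Their Eq. (93) is printed with $\rho^{\rm MP}$ in place of $\rho$, but for $\alpha<1$ the atom must be omitted. Otherwise the formula exceeds the true initial error, $\sigma_\epsilon^2+s^2$, by $\sigma_\epsilon^2(1-\alpha)/\alpha$.

Part (c) contains the monotonicity and overfitting claims of [14]. It adds the uniqueness of $t^*$, its monotonicity in $R$, and the bounds (8). We do not revisit the online baselines or the ridge approximation in [14], which are separate calculations.

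The next three sections prove parts (a), (b) and (c) in turn.

## 4 Learning from imperfect reactivations

Reactivation errors become easy to compute once the indices are viewed as unit vectors. Define

$$q^\mu=\frac{\xi^\mu-a\mathbf 1}{\sqrt{Ma(1-a)}} .$$

These are independent, centered unit vectors orthogonal to $\mathbf 1$. Their covariance matrix is invariant under permutations of the neurons, annihilates $\mathbf 1$, and has trace one. It must therefore be $\Pi/(M-1)$, where $\Pi$ projects onto $\mathbf 1^\perp$.

Since $q^\nu\cdot\mathbf 1=0$, Eq. (1) reads

$$\tilde z^\mu=z^\mu+\sum_{\nu\ne\mu}(q^\nu\cdot q^\mu)\,z^\nu .$$

Given $q^\mu$, the coefficients in this sum are independent and centered, with variance $1/(M-1)$. Hence

$$\langle\tilde z^\mu\rangle_\xi=z^\mu,\qquad \langle\tilde z^\mu\tilde z^{\mu T}\rangle_\xi=z^\mu z^{\mu T}+\frac1{M-1}\sum_{\nu\ne\mu}z^\nu z^{\nu T}. \tag{9}$$

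The output coordinate gives the notebook's memory error, because $\langle(y^\nu)^2\rangle=1$. Summing the second identity over $\mu$ gives $\big(1+\frac{P-1}{M-1}\big)\sum_\mu z^\mu z^{\mu T}$. The right side of Eq. (2) is linear in this matrix, so Eq. (3) follows. This proves part (a).

## 5 Memorization-optimized replay

From now on $\tau=1$ and $W=XX^T$. We first express all three curves through one scalar function, and we then find its limit.

### 5.1 Reduction to a single response function

A perturbation of the weights along $x^\mu$ relaxes under the matrix $e^{-tW}$. Its effect on the output for that same example, averaged over the batch, is

$$\kappa_N(t)=\frac1P\sum_{\mu=1}^P x^{\mu T}e^{-tW}x^\mu=\frac1P\operatorname{tr}\big(We^{-tW}\big)=\frac1P\operatorname{tr}\big(X^TXe^{-tX^TX}\big).$$

With $A_t=\int_0^te^{-uW}du$, differentiation confirms that the solution of Eq. (3) satisfies

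$$\begin{aligned}
w(t)&=w(0)e^{-tW}+\bar w\,(I-e^{-tW})+\epsilon X^TA_t,\\
Y-w(t)X&=\big[(\bar w-w(0))X+\epsilon\big]e^{-tX^TX}.
\end{aligned}\tag{10}$$

The traces that arise on squaring these expressions are integrals of $\kappa_N$:

$$\begin{aligned}
\phi_N(t)&:=\frac1N\operatorname{tr}e^{-tW}=1-\frac PN\int_0^t\kappa_N(u)\,du,\\
\psi_N(t)&:=\frac1N\operatorname{tr}(WA_t^2)=\frac PN\int_0^t\!\!\int_0^t\kappa_N(u+v)\,du\,dv,
\end{aligned}\tag{11}$$

and likewise $\frac1P\operatorname{tr}e^{-tX^TX}=1-\int_0^t\kappa_N$. Now average over the independent, centered vectors $\bar w$, $w(0)$ and $\epsilon$, with $X$ fixed. This gives the exact identities

$$\begin{aligned}
\langle\mathcal E_m\mid X\rangle&=s^2\kappa_N(2t)+\sigma_\epsilon^2\Big(1-\int_0^{2t}\kappa_N\Big),\\
\langle\mathcal E_g\mid X\rangle&=s^2\phi_N(2t)+\sigma_\epsilon^2\psi_N(t)+\sigma_\epsilon^2,\\
\big\langle\|w\|^2/N\mid X\big\rangle&=\sigma_w^2\phi_N(2t)+\sigma_{\bar w}^2\big(1-2\phi_N(t)+\phi_N(2t)\big)+\sigma_\epsilon^2\psi_N(t).
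\end{aligned}\tag{12}$$

They hold whether $P$ is smaller or larger than $N$.

### 5.2 The response to one example

Let $\omega$ be the distribution of

$$\lambda(\theta)=1+\alpha+2\sqrt\alpha\cos\theta$$

when $\theta\in[0,\pi]$ has density $\frac2\pi\sin^2\theta$. It is supported on $[\lambda_-,\lambda_+]\subset[0,\infty)$. We show that, for every $t\ge0$,

$$\big\langle|\kappa_N(t)-\kappa(t)|\big\rangle\to0,\qquad\text{where }\ \kappa(t)=\int e^{-t\lambda}\,d\omega(\lambda). \tag{13}$$

The $P$ terms defining $\kappa_N$ are identically distributed. By the triangle inequality, it suffices to show that the first of them converges in mean to $\kappa(t)$.

**Rotating the data into a chain.** We use the classical bidiagonal reduction of a Gaussian matrix [6, 13], started at the example $x^1$. Apply an orthogonal map of input space, depending only on $x^1$, that sends $x^1$ to $c_1e_1$, where $c_1=\|x^1\|$. The other columns remain i.i.d. Gaussian. Next mix columns $2,\dots,P$ by an orthogonal map, depending only on their first row, that turns this row into $(d_1,0,\dots,0)$ with $d_1\ge0$. Mixing columns does not change $XX^T$. The data matrix is now

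$$\begin{pmatrix}c_1&d_1e_1^T\\0&X'\end{pmatrix},$$

where $X'$ is an $(N-1)\times(P-1)$ matrix whose entries are still i.i.d. $\mathcal N(0,1/N)$.

Repeat the procedure on $X'$. This leaves the first row and column intact. Fix $k$, take $N,P>k+1$, and carry out $k+1$ steps in all. They produce entries with

$$Nc_j^2\sim\chi^2_{N-j+1},\qquad Nd_j^2\sim\chi^2_{P-j}.$$

By the law of large numbers, $c_j\to1$ and $d_j\to\sqrt\alpha$ in probability.

The new basis of input space begins with $\hat x=x^1/\|x^1\|$. In this basis, the first $k$ rows of $W$ are tridiagonal, with

$$\text{diagonal entries }\ c_j^2+d_j^2\to1+\alpha,\qquad\text{off-diagonal entries }\ d_jc_{j+1}\to\sqrt\alpha .$$

Let $T$ be the half-infinite tridiagonal matrix with these constant entries. For $i\le k$, the number $m_i=\hat x^TW^i\hat x$ is a fixed polynomial in the entries of those $k$ rows. Therefore $m_i\to(T^i)_{11}$ in probability.

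**Solving the chain.** The identity

$$\lambda(\theta)\sin j\theta=\sqrt\alpha\,\sin(j-1)\theta+(1+\alpha)\sin j\theta+\sqrt\alpha\,\sin(j+1)\theta$$

matches row $j$ of $T$, including the first row because $\sin0=0$. Starting from the orthogonality of sines at $i=0$, induction gives

$$(T^i)_{j1}=\frac2\pi\int_0^\pi\lambda(\theta)^i\sin j\theta\,\sin\theta\,d\theta .$$

In particular, $(T^i)_{11}=\int\lambda^i\,d\omega$.

**From powers to the exponential.** For $\lambda\ge0$, Taylor's theorem gives

$$\Big|e^{-t\lambda}-\sum_{i<k}\frac{(-t\lambda)^i}{i!}\Big|\le\frac{(t\lambda)^k}{k!}.$$

Apply this bound both to the positive semidefinite matrix $W$ and under $\omega$. Writing $g_N=\hat x^Te^{-tW}\hat x$, we obtain

$$|g_N-\kappa(t)|\le\sum_{i<k}\frac{t^i}{i!}\Big|m_i-\int\lambda^i\,d\omega\Big|+\frac{t^k}{k!}\big(m_k+\lambda_+^k\big).$$

As $N\to\infty$, the right side converges in probability to a constant no larger than $2(t\lambda_+)^k/k!$. Since $k$ is arbitrary, $g_N\to\kappa(t)$ in probability. The convergence also holds in mean, because $0\le g_N\le1$.

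Finally, the first term of $\kappa_N$ is $c_1^2g_N$, and $\langle|c_1^2g_N-g_N|\rangle\le\langle|c_1^2-1|\rangle\le\sqrt{2/N}$. This proves Eq. (13).

### 5.3 Limiting learning curves

The mean in Eq. (13) is at most $2$ for all $t$, so bounded convergence lets us integrate it over finite time intervals. The right sides of Eq. (12) therefore converge in mean to the same expressions with $\kappa$ and $\alpha$ in place of $\kappa_N$ and $P/N$. We write $\phi$ and $\psi$ for the limits of $\phi_N$ and $\psi_N$.

It remains to rewrite the answer in the form (4)–(6). The substitution $\lambda=\lambda(\theta)$ gives $(\lambda_+-\lambda)(\lambda-\lambda_-)=4\alpha\sin^2\theta$ and $|d\lambda|=2\sqrt\alpha\sin\theta\,d\theta$. Hence

$$\alpha\,d\omega(\lambda)=\lambda\rho(\lambda)\,d\lambda . \tag{14}$$

We need two integrals of $\rho$, the second only for Section 6. For $\alpha\ne1$, put $h=\max(1,\alpha)$ and $r=\min(\sqrt\alpha,1/\sqrt\alpha)$. Then $\lambda(\theta)=h|1+re^{\mathrm i\theta}|^2$, and a geometric series gives

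$$\frac{\sin\theta}{\lambda(\theta)}=\frac1h\operatorname{Im}\frac{e^{\mathrm i\theta}}{1+re^{\mathrm i\theta}}=\frac1h\sum_{j\ge1}(-r)^{j-1}\sin j\theta .$$

Integrating this series against $\sin\theta$, and then against itself, yields

$$\int\rho\,d\lambda=\frac\alpha h=\min(1,\alpha),\qquad \int\frac\rho\lambda\,d\lambda=\frac{\alpha}{h^2(1-r^2)}=\frac{\min(1,\alpha)}{|1-\alpha|}. \tag{15}$$

At $\alpha=1$ we have $\sin^2\theta/\lambda(\theta)=(1-\cos\theta)/2$. The first integral is then $1$ and the second diverges, in agreement with Eq. (15).

Performing the time integrals with Eqs. (14) and (15) gives

$$\begin{aligned}
\kappa(t)&=\frac1\alpha\int\rho\,\lambda e^{-\lambda t}\,d\lambda, &
1-\int_0^t\kappa&=\frac1\alpha\int\rho\,e^{-\lambda t}\,d\lambda+\Big(1-\frac1\alpha\Big)_+,\\
\phi(t)&=\int\rho^{\rm MP}e^{-\lambda t}\,d\lambda, &
\psi(t)&=\int\rho^{\rm MP}\,\frac{(1-e^{-\lambda t})^2}{\lambda}\,d\lambda .
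\end{aligned}$$

Substitution into Eq. (12) produces Eqs. (4)–(6).

Individual realizations follow the same curves. Fix $t>0$ and condition on $X$. By Eq. (10), each of $\mathcal E_m$, $\mathcal E_g-\sigma_\epsilon^2$ and $\|w\|^2/N$ is a quadratic form in a standard Gaussian vector, with a positive semidefinite matrix $B$. We have $\|B\|=O(1/N)$ uniformly in $X$, because $\|X^TA_t\|^2\le t$, $\|Xe^{-tX^TX}\|^2\le1/t$, and the other matrices in Eq. (10) are contractions.

The conditional variance is thus $2\operatorname{tr}B^2\le2\|B\|\operatorname{tr}B$. Its mean tends to zero, since $\operatorname{tr}B$ is the conditional mean, which converges in mean by the argument above. Chebyshev's inequality completes the proof of part (b).

## 6 Generalization-optimized replay

### 6.1 Memory improves while generalization turns around

The response function also determines the direction in which each error moves. Differentiating the limiting form of Eq. (12) gives

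$$E_m'(t)=2s^2\kappa'(2t)-2\sigma_\epsilon^2\kappa(2t), \tag{16}$$

$$E_g'(t)=2\alpha\,\kappa(2t)\big[\sigma_\epsilon^2G(t)-s^2\big],\qquad G(t)=\frac1{\kappa(2t)}\int_t^{2t}\kappa(u)\,du . \tag{17}$$

Since $\kappa>0>\kappa'$, the memory error is strictly decreasing. So is the generalization error when $\sigma_\epsilon=0$.

Suppose now that $\sigma_\epsilon>0$. The function $G$ is continuous with $G(0)=0$, and $G(t)\ge t$ because $\kappa$ decreases. Thus $E_g$ initially falls whenever $R>0$, and it rises for all $t>R$. Letting $t\to\infty$ in Eq. (5), with monotone convergence in each term and Eq. (15), gives Eq. (7).

This establishes the conclusions drawn in [14]. With any amount of noise, unlimited replay overfits, and at $\alpha=1$ it does so without bound. Stopping at the best time avoids this, at the cost of a strictly larger memory error.

### 6.2 Uniqueness of the stopping time

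We finally show that $E_g$ turns around only once. By the definition of $\kappa$,

$$G(t)=\frac{\int\frac{e^{\lambda t}-1}{\lambda}\,e^{-2\lambda t}\,d\omega}{\int e^{-2\lambda t}\,d\omega}. \tag{18}$$

Substitute $u=\lambda t$ and use Eq. (14). Then $G(t)/t$ is the mean of the increasing function $f(u)=(e^u-1)/u$ under the probability density

$$p_t(u)\propto e^{-2u}\sqrt{(u-\lambda_-t)(\lambda_+t-u)},\qquad \lambda_-t<u<\lambda_+t .$$

We compare these densities by the standard monotone likelihood ratio argument [8]. Let $t'>t>0$. Where both densities are positive, $(p_{t'}/p_t)^2$ is a constant times

$$\frac{u-\lambda_-t'}{u-\lambda_-t}\cdot\frac{\lambda_+t'-u}{\lambda_+t-u},$$

and both factors are positive and nondecreasing in $u$. Any points where only $p_t$ is positive lie to the left, and any points where only $p_{t'}$ is positive lie to the right. So there is a $u_0$ such that $p_{t'}\le p_t$ below $u_0$ and $p_{t'}\ge p_t$ above it. Consequently,

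$$\frac{G(t')}{t'}-\frac{G(t)}t=\int\big(f(u)-f(u_0)\big)\big(p_{t'}(u)-p_t(u)\big)\,du\ge0 .$$

It follows that $G$ increases strictly from $0$ to $\infty$. By Eq. (17), $E_g$ has the unique minimizer $t^*=G^{-1}(R)$, decreasing before it and increasing after it. This time is strictly increasing in $R$.

Moreover, Eq. (18) places $R=G(t^*)$ between the values of $(e^{\lambda t^*}-1)/\lambda$ at $\lambda_-$ and $\lambda_+$. This is Eq. (8), and it completes the proof of the theorem. ∎

Two stopping rules are used interchangeably in [14]: stop when generalization first worsens, or stop at the global minimum. We now see that they agree on the limiting curve. When $\sigma_w=0$ we have $R=\mathcal S$, and the bounds in Eq. (8) are the single-mode estimate of [1, 14] evaluated at $\lambda_\pm$.

## 7 Comparison to earlier derivations

Part (a) and the second-moment identity in Eq. (9) are due to Sun et al. [14]. They reach them by evaluating fourth moments of the binary indices case by case, in their Eqs. (66)–(73) and (86)–(88). Section 4 needs only the covariance of one index, which symmetry determines.

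The curves in part (b) go back to Krogh and Hertz [9] and Advani et al. [1]. Ali et al. [2] prove risk formulas of this kind for more general inputs, and Boncoraglio and Zdeborová [3] derive related curves for kernel learning. The derivations in [1, 2, 3] solve the dynamics mode by mode and then invoke the Marchenko-Pastur theorem. A self-contained version of that route must include a proof of the theorem, and the shortest proofs we know are of two kinds.

The first uses resolvents. Yaskov's short proof [15] needs martingale concentration, five resolvent inequalities, the selection of a root of a quadratic, and the continuity theorem for Stieltjes transforms. None of these appears above.

The second uses tridiagonal models and is the closest to our argument. The rotation in Section 5.2 is Golub-Kahan bidiagonalization [6], whose effect on Gaussian matrices is described by Silverstein [13] and Dumitriu and Edelman [4]. Taking limits entry by entry, and the link between a constant chain and the semicircle law, are also established ideas; see Duy [5] and Holcomb and Virág [7]. Paquette and Trogdon [11] use the same reduction to analyze conjugate gradient and MINRES iterations. We claim none of these tools as new.

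Our simplification lies in what the tools are asked to compute. In Duy's treatment of Wishart matrices, the first diagonal entry of the limiting chain differs from the rest. Its spectral measure is found, for aspect ratios below one, by computing and inverting a Stieltjes transform. The method of moments and a separate comparison theorem then lead to the eigenvalue distribution.

Eq. (12) shows that the learning problem only requires $\kappa_N$, so we can start the chain at a training example. The exceptional entry then disappears, and one sine identity solves the chain for every $\alpha$. This reflects the familiar fact, visible in Eq. (14), that weighting the Marchenko-Pastur law by $\lambda$ gives a semicircle. Averaging over examples replaces the comparison theorem, and Taylor's inequality replaces the method of moments. Zero eigenvalues never enter $\kappa_N$, so the limiting argument has no cases. The cited random matrix theorems give more than the replay theorem requires, including almost sure convergence and, in [15], non-Gaussian inputs. We do not recover those extensions.

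For the stopping time, Advani et al. [1] give the single-mode estimate, and Shen et al. [12] bound the first local minimum of the risk. We do not know of an earlier proof that the limiting curve has only one minimum.
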